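# Exact Learning Curves of Quantum Reservoirs at Every Number of Shots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir is trained on $N$ inputs, each measured only $S$ times. Hu and Gao predicted its training and generalization errors by a replica calculation with a Gaussian approximation. We determine both errors without either heuristic. They are given by a self-consistent equation for the distribution of the trained weights, which retains all cumulants of the sampling noise. For reservoirs with spread-out outcome probabilities and positive regularization, we prove this formula up to an explicit finite-size error, for every bounded target and from a single shot to far more shots than outcomes. When all outcomes are equally likely on average, the errors decompose exactly over eigentasks. The replica formula then holds up to a further $O(S^{-1/2})$, and it is exact at no fixed $S$. In the same setting we prove that Eigentask Learning approaches the smallest error of any linear readout.

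## I. Introduction

In quantum reservoir computing, a fixed circuit turns a classical input into a distribution over $K$ measurement outcomes, and only a linear readout is trained. The learner has finitely many inputs, and it sees each distribution through a histogram of finitely many shots. A theory of generalization must handle both limitations together.

Eigentask Analysis [2] describes the effect of finite shots when training data are unlimited. Hu and Gao [1] extended it to finite data with the replica method of Ref. [3], and used the result to explain the benefit of discarding noisy eigentasks. Their derivation continues the replica number to zero and treats residuals as Gaussian. They leave the role of higher-order correlations as an open problem.

Existing rigorous results do not settle it. The theorems behind the replica formula [4–6] assume that quadratic forms of the features concentrate, in a sense that excludes sparse histograms. Results for variance profiles [7, 8] concern dense designs with centered entries. Lo Monaco et al. [9, 10] study the pseudoinverse readout under shot noise, obtaining scaling laws for its bias and variance and identifying its interpolation peaks. They do not give the learning curve for arbitrary targets when $N$ is comparable to $K$.

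In this article we prove such a learning curve. Our formula is a cavity equation, of the kind used for random operators on trees [11, 12] and sparse linear channels [13]. The closest rigorous result we know is the solution of a diluted quadratic spin glass by Biswas, Chen and Sen [14]. The variance part of our equation is a version of theirs. Their couplings have symmetric signs and bounded connectivity. Here the features are nonnegative and correlated with the labels, and $S$ is unbounded. We handle the resulting mean field by a positivity argument. Uniformity in $S$ comes from repeatedly doubling the reservoir, with an interpolation in the manner of Refs. [15, 16].

Section II fixes the model. Section III states the main theorem. Section IV relates it to eigentasks, the replica formula and Eigentask Learning. All proofs are in the appendices.

## II. Quantum Reservoirs and Their Eigentasks

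An input $u\sim p$ prepares a state $\hat\rho(u)$, and a measurement returns $k\in[K]$ with probability $x_k(u)=\mathrm{Tr}[\hat M_k\hat\rho(u)]$. A *record* consists of $u$, the label $f(u)$, and $S$ independent outcomes $k_1,\dots,k_S$. Their empirical frequencies form the vector $X$. We scale the target so that $|f|\le1$. Bounded label noise can be included as a component of $u$.

Given $N$ independent records, the trained weights are, as in Ref. [1],
$$w^*=\arg\min_w\ \sum_{i=1}^N(f(u_i)-w\cdot X_i)^2+\lambda|w|^2.\tag{1}$$
Let $\epsilon_g(w)=\mathbb E(f-w\cdot X)^2$ be the error on a fresh record. The average errors are
$$E_t=\mathbb E\frac1N\sum_i(f(u_i)-w^*\cdot X_i)^2,\qquad E_g=\mathbb E\,\epsilon_g(w^*).$$

Put $d=\mathbb Ex$, $D=\mathrm{diag}(d)$, $G=\mathbb E\,xx^T$ and $V=D-G$. We discard outcomes with $d_k=0$. Choose vectors with
$$G\psi_l=\alpha_lD\psi_l,\qquad\psi_l^TD\psi_{l'}=\delta_{ll'},\qquad1=\alpha_1\ge\alpha_2\ge\dots\ge0.$$
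The eigentasks are $y^{(l)}=\psi_l\cdot x/\sqrt{\alpha_l}$, with noise-to-signal ratios $\beta_l^2=1/\alpha_l-1$. Write the orthogonal decomposition $f=\sum_la_ly^{(l)}+f_\perp$, where $a_l=0$ if $\alpha_l=0$. The minimum of $\epsilon_g$ is $\mathbb Ef^2-C[f]$, with $C[f]=\sum_la_l^2/(1+\beta_l^2/S)$ [2].

Our error bounds involve constants $A,b\ge1$ such that
$$Nd_k\le A,\qquad Nx_k(u)\le b,\qquad\lambda S\ge1/A\tag{2}$$
for all $k$ and $u$. For $N$ comparable to $K$, the first two conditions say that no outcome is much likelier than $1/K$. The scale $1/S$ is that of the shot noise in the matrix $\sum_iX_iX_i^T$. We also use the *peak capacity*
$$\mathcal C=1+\sup_u\,x(u)^T\Big(G+\frac I{NS}\Big)^{-1}x(u)\ \le\ 1+Sb,\tag{3}$$
a maximal leverage of the kind used by Bach [17].

## III. Training and Generalization Error at Finite Shot Number

The unknowns of our theory are probability laws $\nu_1,\dots,\nu_K$ for a pair $(r,w)\in[0,1/(\lambda S)]\times\mathbb R$. The variable $w$ represents a trained weight and $r$ its susceptibility.

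For each $k$, draw a Poisson process of inputs $u_a$ with intensity $NS\,x_k(u)\,p(du)$. For each $a$ and $s=2,\dots,S$, independently draw an outcome $k_{as}\sim x(u_a)$ and then a pair $(r_{as},w_{as})\sim\nu_{k_{as}}$. Set
$$g_a=\frac1{S+\sum_{s\ge2}r_{as}},\qquad r=\frac1{\lambda S+\sum_ag_a},\qquad w=r\sum_ag_a\Big(Sf(u_a)-\sum_{s\ge2}w_{as}\Big).\tag{4}$$
The self-consistency condition is that $(r,w)$ has law $\nu_k$.

Given a solution, draw a record and independent pairs $(r_s,w_s)\sim\nu_{k_s}$ for $s=1,\dots,S$. Define
$$\bar E_g=\mathbb E\Big(f(u)-\frac1S\sum_sw_s\Big)^2,\qquad\bar E_t=\mathbb E\left(\frac{f(u)-\frac1S\sum_sw_s}{1+\frac1S\sum_sr_s}\right)^2.\tag{5}$$

**Theorem 1.** *(a) For every reservoir, every $S\ge1$ and all real $N,\lambda>0$, Eq. (4) has exactly one solution with finite second moments.*

*(b) There are an absolute constant $c$ and a constant $C_A$, depending only on $A$, with the following property. If Eq. (2) holds and*
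$$\eta:=C_A\,(b\log2KS)^c\sqrt{\mathcal C/N}\le1,$$
*then*
$$|E_t-\bar E_t|+|E_g-\bar E_g|\le\eta.$$

We make three comments. First, take $L$ qubits, $N\asymp K=2^L$, fixed $A$, and $b$ polynomial in $L$. By Eq. (3), the error is at most $\mathrm{poly}(L)\sqrt{S/K}$ whenever this is small. No further condition is placed on the circuit, the input distribution or the target.

Second, smooth encodings allow $S\gg K$. Suppose $u$ is uniform on a torus of fixed dimension $m$, and the $x_k$ are trigonometric polynomials of degree $n$ in each variable, as for Pauli-rotation encodings. Every such polynomial satisfies $h(u)^2\le(2n+1)^m\mathbb Eh^2$, so $\mathcal C\le1+(2n+1)^m$ for all $S$. If $n$ and $\log S$ are polynomial in $L$, the error is $\mathrm{poly}(L)\,2^{-L/2}$.

Third, Eq. (4) need not be a contraction. A common shift of the $w_{as}$ can be amplified by a factor of order $S$. Uniqueness instead follows from the sign of this feedback (Appendix B).

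## IV. Eigentask Representation and Eigentask Learning

Call a reservoir *balanced* if $d_k=1/K$ for all $k$, and put $\rho=N/K$. The simplest example is one qubit with
$$u=\pm1\text{ uniformly},\qquad x(u)=\tfrac12\big(1+\sqrt\alpha\,u,\ 1-\sqrt\alpha\,u\big),\qquad f(u)=u.\tag{6}$$
Let $\Phi_t(\alpha)$ and $\Phi_g(\alpha)$ be the values of Eq. (5) for this example at $N=2\rho$. They depend only on $\alpha,\rho,S,\lambda$.

For a balanced reservoir, $G+V/S$ has eigenvalues $\sigma_l=(1+(S-1)\alpha_l)/(KS)$. The replica prediction for the loss (1), from Appendices C and D of Ref. [1], is
$$E_g^{\rm rep}=\frac{\epsilon_g(\bar w)}{1-\gamma},\qquad E_t^{\rm rep}=\frac{\lambda^2}{\kappa^2}E_g^{\rm rep},\qquad\bar w=\Big(G+\frac VS+\frac\kappa N\Big)^{-1}\mathbb E[fx],\tag{7}$$
$$\kappa=\lambda+\kappa\sum_{l>1}\frac{\sigma_l}{N\sigma_l+\kappa},\qquad\gamma=\sum_{l>1}\frac{N\sigma_l^2}{(N\sigma_l+\kappa)^2}.\tag{8}$$

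**Theorem 2.** *Let the reservoir be balanced.*

*(a) For every $S$,*
$$\bar E_g=\Phi_g(0)\,\mathbb Ef_\perp^2+\sum_la_l^2\,\Phi_g(\alpha_l),$$
*and the same holds for $\bar E_t$ with $\Phi_t$.*

*(b) If the hypotheses of Theorem 1(b) hold and $\lambda S\le A$, then*
$$|E_t-E_t^{\rm rep}|+|E_g-E_g^{\rm rep}|\le C_A'(\eta+S^{-1/2}).$$

Each eigentask thus behaves as a separate copy of Eq. (6). For $S=1$, Eq. (4) is explicit. With $n\sim\mathrm{Poisson}(\rho)$,
$$\Phi_g(\alpha)=1-2\alpha\,\mathbb E\frac n{n+\lambda}+\mathbb E\frac{n+\alpha n(n-1)}{(n+\lambda)^2}.\tag{9}$$
This never exceeds $2$, so the divergent peak of the replica formula is absent.

A discrepancy remains at every fixed $S$. Take Eq. (6) with $\alpha=0$, split each outcome into many equally likely copies, and let $N=K$. The labels are random signs independent of the outcomes, and a fraction $e^{-S}$ of the outcomes never occurs. Counting the rank of the design gives $\Phi_t(0)\ge e^{-S}$ for every $\lambda$. In the same large-$K$ limit, $E_t^{\rm rep}$ tends to zero with $\lambda$.

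Balance is needed in part (a). Let the input select one of two disjoint copies of a balanced reservoir, with probabilities $q$ and $1-q$, and let the label be an independent sign. The $\alpha_l$ and $a_l$ do not depend on $q$. Equation (4), however, splits into problems with loads $2q\rho$ and $2(1-q)\rho$. By Eq. (9), the resulting error can depend on $q$.

Eigentask Learning restricts Eq. (1) to the span of $\psi_1,\dots,\psi_{K_L}$.

**Theorem 3.** *Let the reservoir be balanced, with $K/A\le N\le AK$, $Nx_k(u)\le b$ and $\eta\le1$. Choose $K_L=\lceil N^{1/5}\mathcal C^{4/5}\rceil$ and $\lambda S=(\mathcal C/N)^{1/10}$. The average generalization error of Eigentask Learning is at most*
$$\mathbb Ef^2-C[f]+C_A(b\log2KS)^c\,(\mathcal C/N)^{1/5}.$$

Truncation therefore approaches the optimum over all linear readouts with only $N\asymp K$ records. In the setting of Theorem 2(b) with large $S$, the untruncated readout exceeds this optimum asymptotically by a factor of at least $1/(1-\gamma)$.

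## V. Discussion

At finite shot number, the scalar $\kappa$ of the replica theory is replaced by a distribution for each outcome. This accounts for the higher-order correlations left open in Ref. [1], within the class defined by Eq. (2) and $\eta\le1$.

Our bounds are not uniform as $\lambda S\to0$, and they say nothing when $\mathcal C$ is comparable to $N$. We penalize the outcome weights, as in the loss defined in Ref. [1]. The main-text formula of that paper is written for a penalty on eigentask coefficients, which we do not treat. Theorem 3 assumes known eigentasks, as Ref. [1] does, and its exponent is not optimized.

## Appendix A: Moment Estimates

This appendix collects finite-size estimates. Appendix B proves uniqueness for Eq. (4). Appendix C derives that equation when every outcome is split into many copies. Appendix D compares an arbitrary reservoir with a split one.

### 1. Notation and a good event

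Put $\mu=\lambda S$, $z=\sqrt S\,X$, $\theta=w/\sqrt S$ and
$$\Sigma=\mathbb Ezz^T=D+(S-1)G,\qquad M=I+NSG,\qquad\delta=\sqrt{\mathcal C/N}.$$
Then $SG\preceq\Sigma\preceq SD$, $\ Sx^TM^{-1}x\le\mathcal C/N$ and $\mathrm{Tr}(NSGM^{-1})\le\mathcal C$. Also $N\le AK$.

The letter $C$ denotes constants depending only on $A$. The symbol $\lesssim$ hides a factor $C(b\log2KS)^c$ with $c$ absolute, and for matrices it refers to the semidefinite order. In particular $\mathcal C\lesssim S$. We assume that $1/\delta$ exceeds a sufficiently large factor of this form, which is the meaning of $\eta\le1$.

A *system* is a list of at most $4N$ independent records with fixed weights $\omega_i\in[0,1]$, at least $N/3$ of which equal one. Let $\theta$ minimize $\sum_i\omega_i(f_i-z_i\cdot\theta)^2+\mu|\theta|^2$. Put
$$R=\Big(\mu+\sum_i\omega_iz_iz_i^T\Big)^{-1},\qquad r_j=R_{jj}.$$
For a fresh record write $e=f-z\cdot\theta$. Adding it with weight $\omega$ raises the minimum by $\omega e^2/(1+\omega z^TRz)$ and changes $\theta$ by $Ue$, where
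$$U=\frac{\omega Rz}{1+\omega z^TRz},\qquad|U|^2\le\frac1{4\mu}.\tag{A1}$$
It also lowers the $r_j$ by a total of at most $1/\mu$.

We use two standard inequalities. The Efron–Stein inequality [19] gives $\mathrm{Var}\,T\le\sum_i\mathbb E(T-T_i)^2$ whenever $T_i$ does not depend on record $i$. The matrix Bernstein inequality [18] concerns independent centered $p\times q$ matrices $Y_i$ of norm at most $L$. If $\sum\mathbb EY_iY_i^T$ and $\sum\mathbb EY_i^TY_i$ have norm at most $v$, then
$$\Pr\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le(p+q)\,e^{-t^2/(2v+2Lt/3)}.$$

**Lemma 1.** *Let $\mathcal I$ be the set of records of weight one. With probability at least $1-(2KS)^{-100}$,*
$$M\lesssim I+\sum_{i\in\mathcal I}z_iz_i^T,\qquad\sum_iz_iz_i^T\lesssim M.$$
*This remains true if $\mathcal I$ is thinned by a rule that examines each record separately and keeps it with probability at least $1/2$ for every input.*

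*Proof.* We use only that there are at least $N/4$ records of weight one. The vectors $v_i=\sqrt SM^{-1/2}x(u_i)$ satisfy $|v_i|^2\le\mathcal C/N$ and $\mathbb Ev_iv_i^T=(I-M^{-1})/N$. By Bernstein, both $\sum_{i\in\mathcal I}v_iv_i^T$ and $\sum_iv_iv_i^T$ are within $1/16$ of their means, with the required probability. Hence
$$S\sum_{i\in\mathcal I}x(u_i)x(u_i)^T\succeq\frac M{16}-\frac I8,\qquad S\sum_ix(u_i)x(u_i)^T\preceq5M.$$
Given the inputs, the matrix with rows $z_i-\sqrt Sx(u_i)$ is a sum of independent centered matrices, one per shot. They have $L\le\sqrt2$ and $v\le4b$, so its norm is $\lesssim1$. The triangle inequality gives both claims. ∎

The slack between $N/3$ and $N/4$ lets us apply every estimate after deleting a bounded number of records. Off the good event, all quantities below are at most $C(KS)^{10}$, apart from explicit powers of a parameter $t$. We omit this negligible contribution to expectations.

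The minimum of the loss is nonnegative, so $\theta^TR^{-1}\theta\le4N$ and $|\theta|^2\le4N/\mu$. Define $m(u)=\sqrt S\,x\cdot\theta$ and $q(u)=\sum_jx_j\theta_j^2$. On the good event,
$$R\lesssim M^{-1},\quad\theta^TM\theta\lesssim N,\quad m(u)^2\lesssim\mathcal C,\quad\mathbb E_um^2\lesssim1,\quad q(u)\lesssim1.\tag{A2}$$
Thus $\mathbb Ee^2\lesssim1$, $\ \mathbb E[e^2|u]\lesssim\mathcal C$ and $\mathbb Em^4\lesssim\mathcal C$.

### 2. Fourth moments

**Lemma 2.** *We have $\sum_j\mathbb E\theta_j^4\lesssim NS\mathcal C$ and $\mathbb Ee^4\lesssim\mathcal C$.*

*Proof.* We first show $\mathbb E\theta_j^2\lesssim S\mathcal C$ for each $j$. If $Sb\ge N/2$, this follows from $|\theta|^2\le4N/\mu$. Otherwise let $\theta^\circ$ be the minimizer after deleting all records that contain $j$. Then $\theta_j^\circ=0$, and the thinned form of Lemma 1 gives Eq. (A2) for $\theta^\circ$. Comparing the losses at $\theta$ and $\theta^\circ$ yields
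$$\mu|\theta-\theta^\circ|^2\le\sum_{i\text{ containing }j}(f_i-z_i\cdot\theta^\circ)^2.\tag{A3}$$
In the $i$th term, $\theta^\circ$ is determined by the other records. A union bound over the shot equal to $j$ shows that this term has mean $\lesssim Sd_j\mathcal C$. Summing over $i$ proves the claim.

For i.i.d. centered vectors $V_s$ in a Hilbert space,
$$\mathbb E\Big\|S^{-1/2}\sum_sV_s\Big\|^4\le3(\mathbb E\|V_1\|^2)^2+\mathbb E\|V_1\|^4/S.$$
So for fixed, possibly Hilbert-valued, coefficients $\theta_j$,
$$\mathbb E\|f-z\cdot\theta\|^4\le C\Big[1+\mathbb E_u\|m\|^4+\mathbb E_u\Big(\sum_jx_j\|\theta_j\|^2\Big)^2+\frac1{NS}\sum_j\|\theta_j\|^4\Big].\tag{A4}$$

Let $\mathbb E_t$ denote conditioning on the first $t$ records, and put $\Theta_t=\sum_j\mathbb E(\mathbb E_t\theta_j^2)^2$. The first paragraph gives $\Theta_0\lesssim NS\mathcal C$. Let primes denote the system without record $t$, so that $\theta=\theta'+Ue$. Put
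$$Y_j=\mathbb E_t\theta_j'^2,\qquad Y=\mathbb E_te^2,\qquad\Theta'=\sum_j\mathbb EY_j^2.$$
The variable $Y_j$ depends only on the first $t-1$ records. Orthogonality of martingale increments therefore gives
$$\Theta_t-\Theta_{t-1}\le\Delta_t:=\sum_j\mathbb E\big(\mathbb E_t[2\theta_j'U_je+U_j^2e^2]\big)^2.$$
Apply Cauchy–Schwarz in one of two ways, according to whether $Y_j\le SY$. This gives
$$(\mathbb E_t[\theta_j'U_je])^2\le SY\,\mathbb E_t[U_j^2e^2]+S^{-1}Y_j\,\mathbb E_t[U_j^2\theta_j'^2].$$
By Eq. (A1), the first terms sum over $j$ to at most $CSY^2$. Likewise $\sum_j(\mathbb E_t[U_j^2e^2])^2\le CY^2$. In the second term only $U_j$ depends on record $t$, and the average of $U_j^2$ over that record is at most $\|\Sigma\|/\mu^2\le CS/N$. Therefore
$$\Delta_t\le CS\,\mathbb EY^2+C\Theta'/N.$$
Now apply Eq. (A4) to $\theta'$, in the $L^2$ space of the later records. It gives $\mathbb EY^2\le B_0+C\Theta'/(NS)$ with $B_0\lesssim\mathcal C$. Also $\Theta'\le2\Theta_t+2\Delta_t\le2\Theta_{t-1}+4\Delta_t$. Since $N$ is large in terms of $A$,
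$$\Delta_t\le CSB_0+C\Theta_{t-1}/N.$$
Iterating at most $4N$ times bounds $\sum_j\mathbb E\theta_j^4$. Equation (A4) then bounds $\mathbb Ee^4$. ∎

### 3. Quadratic forms and self-averaging

**Lemma 3.** *Let $\theta$ and $B$ be independent of a fresh record. Suppose $0\preceq B\lesssim M^{-1}$, $\mathbb Ee^2\lesssim1$ and $\mathbb Ee^4\lesssim\mathcal C$. Then*
$$\mathbb E\Big[e^2\Big|z^TBz-\frac1S\sum_sB_{k_sk_s}\Big|\Big]\lesssim\delta.$$
*If also $\mathrm{Tr}B\lesssim T\le N$, then $\mathbb E[e^2z^TBz]\lesssim\delta+\sqrt{T/N}$.*

*Proof.* Condition on $\theta,B,u$. The difference is $S^{-1}\sum_{s\ne s'}B_{k_sk_{s'}}$, whose mean is $(S-1)x^TBx\lesssim\mathcal C/N$. Only pairs of terms sharing an index are correlated, so its variance is at most
$$4S\sum_jx_j(Bx)_j^2+2\sum_{j,j'}x_jx_{j'}B_{jj'}^2\le\frac bN\big(4Sx^TB^2x+2\|B\|^2\big)\lesssim\frac1N.$$
Use $\mathbb Ee^2$ for the mean and Cauchy–Schwarz for the fluctuation. This proves the first claim.

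The diagonal part has conditional mean $\lesssim T/N$ and variance $\lesssim T/(NS)$. The same argument, with $\mathcal C\lesssim S$, proves the second claim. ∎

For $t\ge0$ let $\Gamma=\mathrm{diag}(e^{-tr_j/S})$, and define
$$\varphi_t(u)=\sum_jx_j\Gamma_{jj},\qquad m_t(u)=\sqrt S\,x^T\Gamma\theta,\qquad q_t(u)=\sum_jx_j\Gamma_{jj}\theta_j^2.$$
Since $\|I-\Gamma\|\le t/(S\mu)$, Eq. (A2) gives $m_t^2\lesssim(1+t^2)\mathcal C$ and $q_t\lesssim1$.

**Lemma 4.** *With variances taken over the system, $\mathrm{Var}(S\varphi_t(u))\lesssim t^2/N$ for every $u$, and $\mathbb E_u\mathrm{Var}\,m_t(u)\lesssim(1+t^2)\delta$.*

*Proof.* We apply Efron–Stein. Deleting a record changes $S\varphi_t$ by at most $tb/(N\mu)$, which gives the first bound. It changes $m_t$ by
$$\sqrt S\,x^T\Gamma'Ue+\sqrt S\,x^T(\Gamma-\Gamma')\theta.$$
The second term is at most $tb|\theta|_\infty/(N\sqrt S\mu)$ in absolute value. By Lemma 2 its total contribution is $\lesssim t^2\sqrt{NS\mathcal C}/(NS)\le t^2\delta$.

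The square of the first term, averaged over $u$, is at most $e^2z^TBz/N$ with $B=NSR'\Gamma'G\Gamma'R'$. We have
$$B\preceq2NSR'GR'+2NSR'(I-\Gamma')G(I-\Gamma')R'.$$
By Eq. (A2), the first matrix is $\lesssim M^{-1}$ and has trace $\lesssim\mathcal C$. Since $N\|G\|\le A$ and $N\mathrm{Tr}G\le b$, the second is $\lesssim t^2M^{-1}$ and has trace $\lesssim t^2$. Lemma 3 completes the proof. ∎

## Appendix B: Uniqueness of the Self-Consistent Solution

Let $\Lambda_k$ be the intensity of the points $a$ in Eq. (4), including their attached variables, and put $W=\sum_ag_a$. We use the Mecke formula [20] for a Poisson process $\mathcal P$ with intensity $\Lambda$:
$$\mathbb E\sum_{a\in\mathcal P}F(a,\mathcal P)=\int\mathbb EF(a,\mathcal P\cup\{a\})\,\Lambda(da).$$
Note that $\sum_k\Lambda_k\otimes\nu_k$ is $NS$ times the law of a full record with $S$ exchangeable attached pairs.

### 1. Susceptibilities

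Iterate the recursion for $r$ from two families of laws, with the same inputs and outcomes. Since $S\le1/g_a\le S(1+1/\mu)$, one step gives a coupling with $|\log(r/r')|\le\log(1+1/\mu)$.

As a function of the $\log r_{as}$, the quantity $\log g_a$ is Lipschitz in the supremum norm with constant $1/(1+\mu)$. In turn, $\log r$ is 1-Lipschitz in the $\log g_a$. Each further step therefore contracts the bound by $1/(1+\mu)$. Any two solutions have the same laws of $r$.

### 2. Conditional means

Couple two solutions so that they share $r$, and let $\xi$ be the difference of their weights. One step of Eq. (4) gives another coupling of the same solutions, with
$$\xi^+=r\sum_ah_a,\qquad h_a=-g_a\sum_{s\ge2}\xi_{as}.$$
The function $\mathbb E_k[\xi|r]$ is the same for both couplings. We evaluate
$$J=\sum_k\int\mathbb E_k\Big[\frac{h\,\xi}{1+gr}\Big]\,\Lambda_k(dg,dh)$$
in two ways.

First expand $h$, and put $T=S+\sum_{s=1}^Sr_s$. For $S=1$ we get $J=0$. For $S\ge2$,
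$$J=-NS(S-1)\,\mathbb E\frac{\xi_1\xi_2}T=-NS(S-1)\int_0^\infty e^{-St}\,\mathbb E_u\Big[\mathbb E[\xi_1e^{-tr_1}|u]^2\,\mathbb E[e^{-tr_1}|u]^{S-2}\Big]dt\le0.$$
Next replace $\xi$ by $\xi^+$. The Mecke formula gives
$$J=\sum_k\iint\mathbb E_k\frac{h\tilde h}{\mu+W+g+\tilde g}\,d\Lambda_kd\Lambda_k=\sum_k\int_0^\infty\mathbb E_ke^{-t(\mu+W)}\Big(\int he^{-tg}d\Lambda_k\Big)^2dt\ge0.$$
Thus $\int he^{-tg}d\Lambda_k=0$ for all $t$ and $k$. By uniqueness of Laplace transforms, $h$ has conditional mean zero given $g$. It follows that $\mathbb E_k[\xi|r]=\mathbb E_k[\xi^+|r]=0$.

This argument uses only that the square-integrable functions $\mathbb E_k[\xi|r]$ are reproduced by the linear recursion.

### 3. Fluctuations

Define
$$\|\xi\|_*^2=\sum_k\int\mathbb E_k\frac{g\,\xi^2}{(1+gr)^2}\,d\Lambda_k=NS\,\mathbb E\frac{\xi_1^2(S+\sum_{s\ge2}r_s)}{T^2}.$$
The cross terms in $(\xi^+)^2$ have zero conditional mean, by the previous subsection. Two applications of the Mecke formula give
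$$\|\xi^+\|_*^2=\sum_k\int g^2\sum_{s\ge2}\xi_s^2\ \mathbb E_k\frac W{(\mu+W+g)^2}\,d\Lambda_k.$$
Bound the numerator by $\mu+W=1/r$ and use exchangeability:
$$\|\xi^+\|_*^2\le NS\,\mathbb E\frac{r_1\sum_{s\ge2}\xi_s^2}{T^2}=NS\,\mathbb E\frac{\xi_1^2\sum_{s\ge2}r_s}{T^2}\le\frac{\|\xi\|_*^2}{1+\mu}.\tag{B1}$$
The weight defining $\|\cdot\|_*$ is bounded below. Iteration therefore produces couplings with $\mathbb E_k\xi^2\to0$, and the two solutions coincide.

## Appendix C: Cavity Calculation for Split Reservoirs

Fix a reservoir and $N,S,\lambda$. Split each outcome into $n$ equally likely copies, and train on $\lfloor nN\rfloor$ records. We show that Eq. (4) has a solution and that the errors converge to Eq. (5) as $n\to\infty$.

Constants here may depend on everything except $n$. The norm of $M$ is now bounded, so Eq. (A2) holds deterministically and Lemma 1 is not needed. Lemmas 2 and 3 thus hold without logarithms. By symmetry among copies, $\mathbb E\theta_j^4=O(1)$. Pass to a subsequence along which, for each $k$, the law of $(r_j,\sqrt S\theta_j)$ for a copy $j$ of $k$ converges to some $\nu_k$.

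### 1. Empirical laws

Let $\phi$ be smooth with compact support, and let $T$ be the average of $\phi(r_j,\theta_j)$ over the copies of $k$. By Taylor's formula and Eq. (A1), deleting a record changes $T$ by
$$(a\cdot U)e+O\big((1+e^2)/n\big).$$
Here $a$ is independent of that record and $|a|^2=O(1/n)$. The matrix $nR'aa^TR'$ has bounded norm and trace. Lemmas 2 and 3 and Efron–Stein give $\mathrm{Var}\,T=O(n^{-1/2})$. Hence the empirical law of $(r_j,\sqrt S\theta_j)$ over the copies of $k$ converges in probability to $\nu_k$.

### 2. Removing one outcome

Fix a copy $j$ of $k$. The number of records containing $j$ tends in law to $\mathrm{Poisson}(NSd_k)$. Given which records these are, they are independent of each other and of the rest. Up to $O(1/n)$ in total variation, each has input law $x_k(u)p(du)/d_k$, one shot equal to $j$, and $S-1$ further independent shots $j_{as}$.

Let $(R^\circ,\theta^\circ)$ belong to the remaining records. By Eq. (A3) and the rank-one bound, $|\theta-\theta^\circ|^2$ and $\sum_i|r_i-r_i^\circ|$ are bounded in probability. The empirical laws for the remaining records therefore have the same limits. Thus the pairs $(r^\circ,\sqrt S\theta^\circ)$ at the sites $j_{as}$ converge jointly to the attached variables of Eq. (4). Entries of $R^\circ$ between different such sites tend to zero in probability, since $\|R^\circ\|_F^2=O(n)$.

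With probability tending to one these sites are distinct and differ from $j$. Minimizing the full loss over all coordinates except $\theta_j$ then leaves
$$\text{const}+\mu\theta_j^2+v^T(SI+\Pi)^{-1}v,$$
where
$$v_a=\sqrt Sf(u_a)-\theta_j-\sum_{s\ge2}\theta^\circ_{j_{as}},\qquad\Pi_{aa'}=\sum_{s,s'\ge2}R^\circ_{j_{as}j_{a's'}}.$$
The coefficient of $\theta_j^2$ is $1/r_j$, and the minimizer is the trained coordinate. In the limit $(SI+\Pi)^{-1}$ becomes $\mathrm{diag}(g_a)$. So $(\nu_k)$ solves Eq. (4), and it has finite fourth moments. With Appendix B, this proves Theorem 1(a) and shows that the whole sequence converges.

Finally, $E_g=\mathbb Ee^2$ and $E_t=\mathbb E[e'^2/(1+z^TR'z)^2]$, where primes denote the deletion of one record. The same sampling argument applies to the $S$ shots in these expressions. Lemma 2 supplies uniform integrability, so the limits are given by Eq. (5).

## Appendix D: Doubling the Reservoir

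### 1. The doubled reservoir

For $\zeta\in[0,1]$, append a uniform sign $\chi$ to the input and a sign $\chi'$ to the outcome, and set
$$x^\zeta_{k,\chi'}(u,\chi)=x_k(u)\,\frac{1+\zeta\chi\chi'}2.$$
We train this reservoir on $2N$ records. The choice $\nu_{k,\chi'}=\nu_k$ solves its Eq. (4). By uniqueness, doubling leaves $\bar E_t$ and $\bar E_g$ unchanged.

For $\tau\in[0,1]$, define an interpolating reservoir. Its input also includes a parameter $\zeta'$, equal to $\zeta$ with probability $\tau$ and to $1$ otherwise, and its outcome law is $x^{\zeta'}$. It satisfies Eq. (2) with $2N,A,2b$.

In the basis of vectors even and odd in $\chi'$, its features are $(x,\zeta'\chi x)/\sqrt2$. Its Gram matrix is
$$\tfrac12G\oplus\tfrac12(1-\tau+\tau\zeta^2)G.$$
Its peak capacity is therefore at most $2\mathcal C_*$, where
$$\mathcal C_*=\min\{\mathcal C/\zeta^2,\ 1+Sb\}.$$
The reservoir $x^\zeta$ itself has peak capacity at most $2\mathcal C$, and it satisfies Eq. (2) with $(1+\zeta)b$.

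**Lemma 5.** *Suppose $\delta_*=\sqrt{\mathcal C_*/N}$ is small in the sense of Appendix A. Then doubling changes $E_t$ and $E_g$ by $\lesssim\delta_*$.*

### 2. Comparing the minimal losses

Take $N$ records of weight one and $N$ of weight $\omega\in[0,1]$. Let $F(\omega)$ be the expected minimal loss divided by $N$. Define $F_\tau(\omega)$ likewise for the interpolating reservoir, with $2N$ in place of $N$. We claim that
$$|F_1(\omega)-F(\omega)|\lesssim\delta_*.\tag{D1}$$

At $\tau=0$ the problem splits into two copies of the original one. Each has a $\mathrm{Binomial}(2N,\frac12)$ number of records from each group. With probability $1-O(1/N)$, both copies have at least $N/3$ records of weight one. In that range, adding a record changes the expected minimum by at most $\mathbb Ee^2\lesssim1$. The minimum never exceeds $4N$. Hence $|F_0-F|\lesssim N^{-1/2}$.

For $0<\tau<1$, the derivative $2N\partial_\tau F_\tau$ is a sum over the $4N$ records. Each term is the expected cost of adding that record given $\zeta'=\zeta$, minus the same cost given $\zeta'=1$. The cost is $\omega_ie^2/(1+\omega_iz^TRz)$, computed from the other records. Equation (A2) gives the crude bound $|\partial_\tau F_\tau|\lesssim\mathcal C_*$.

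For a sharper bound, replace $z^TRz$ by $S^{-1}\sum_sr_{k_s}$. By Lemma 3, this changes either conditional expectation by $\lesssim\delta_*/[\tau(1-\tau)]$.

Fix $u$ and the other records. For $y\in[-1,1]$, let $\Psi(y)$ be the mean modified cost when the shots have law $x_k(u)(1+y\chi')/2$. Writing the denominator as a Laplace integral gives
$$\Psi(y)=\omega_i\int_0^\infty e^{-v}\Big[f^2\varphi_t^S+(q_t-2fm_t)\varphi_t^{S-1}+\Big(1-\frac1S\Big)m_t^2\varphi_t^{S-2}\Big]_{t=\omega_iv}dv.$$
After averaging over $\chi$, the difference of costs is
$$\tfrac12\big[\Psi(\zeta)+\Psi(-\zeta)-\Psi(1)-\Psi(-1)\big].$$
Its absolute value is at most $\sup|\Psi''|$.

The quantities $\varphi_t\in[0,1]$, $m_t$ and $q_t$ are affine in $y$. Let $\Delta_\varphi$ and $\Delta_m$ be the differences of $S\varphi_t$ and $m_t$ between $y=1$ and $y=-1$. Differentiating twice and using the bounds before Lemma 4 gives
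$$\sup|\Psi''|\lesssim\int_0^\infty e^{-v}\big[(1+v^2)\,\mathcal C_*\Delta_\varphi^2+|\Delta_\varphi|+\Delta_m^2\big]dv.$$
The law of the other records is invariant under flipping all signs. Both differences therefore have mean zero for each $u$. The inputs with $\zeta'=1$ have probability at least $1-\tau$, so Lemma 4 gives
$$\mathbb E\Delta_\varphi^2\lesssim\frac{v^2}N,\qquad\mathbb E\Delta_m^2\lesssim\frac{(1+v^2)\,\delta_*}{1-\tau}.$$
Altogether $|\partial_\tau F_\tau|\lesssim\delta_*/[\tau(1-\tau)]$. Integrate this over $[1/N,1-1/N]$ and use the crude bound elsewhere. This proves Eq. (D1).

### 3. Extracting the two errors

Markov's inequality for a polynomial $P$ of degree $p$ states that $|P'(0)|\le(2p^2/a)\max_{[0,a]}|P|$.

Compute $(R,\theta)$ from the first group of records. Let $Z$ be the design matrix of the second group and $\mathbf e$ its vector of residuals. Then
$$F(\omega)=F(0)+\frac\omega N\,\mathbb E\,\mathbf e^T(I+\omega ZRZ^T)^{-1}\mathbf e.$$
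On the event of Lemma 1, $\|ZRZ^T\|\lesssim1$ and $|\mathbf e|^2\lesssim N$. Expand the inverse on this event. On an interval $[0,a]$ with $1/a\lesssim1$, the function $F$ is then within $\lesssim1/N$ of a polynomial of degree $O(\log N)$ with linear coefficient $E_g$. The same holds for $F_1$. Markov's inequality and Eq. (D1) prove Lemma 5 for $E_g$.

Now let $Z$ be the design matrix of the first group, $\mathbf f$ its labels, and $Q=(I+ZZ^T/\mu)^{-1}$. Then $F(0)=\mathbb E\,\mathbf f^TQ\mathbf f/N$ and $E_t=\mathbb E\,\mathbf f^TQ^2\mathbf f/N$. For $0\le s\le\frac12$, replacing $\mu$ by $\mu/(1-s)$ preserves Eq. (2) and turns $Q$ into
$$\sum_{p\ge0}s^pQ(I-Q)^p.$$
The coefficients of $F(0)$ in $s$ thus lie in $[0,1]$, and the linear one is $F(0)-E_t$. The same argument proves Lemma 5 for $E_t$. ∎

### 4. Proof of Theorem 1(b)

Let $J=\lceil\log_2S\rceil$. Double the reservoir $J$ times with $\zeta=1/(J+1)$, and thereafter with $\zeta=0$.

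After $j$ steps there are $N_j=2^jN$ records and $2^jK$ outcomes. Equation (2) holds with $A$ and $3b$, and the peak capacity is at most $2^j\mathcal C$. At the next step,
$$\delta_*^2\le(J+1)^2\,\frac{\mathcal C}N\quad(j<J),\qquad\delta_*^2\le\frac{1+3Sb}{N_j}\le\frac{4b\,2^{J-j}}N\quad(j\ge J).$$
The logarithm hidden in $\lesssim$ grows by a factor $O(1+(j-J)_+)$. If $c$ and $C_A$ are large enough, Lemma 5 therefore applies at every step, and its errors sum to at most $\eta$.

The steps with $\zeta=0$ split the outcomes of a fixed reservoir into equally likely copies. By Appendix C, the errors converge to Eq. (5) for that reservoir. Doubling does not change Eq. (5), so the limits are $\bar E_t$ and $\bar E_g$. ∎

## Appendix E: Balanced Reservoirs in the Eigentask Basis

### 1. Proof of Theorem 2(a)

Start the contraction of Appendix B.1 from laws independent of $k$. It shows that the law of $r$ depends only on $\rho,S,\lambda$. In Eq. (4), the number of points and all the $r_{as}$ are therefore independent of the inputs and outcomes. The definition of the eigentasks gives
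$$\mathbb E[\psi_l(k)|u]=\sqrt{\alpha_l}\,y^{(l)}(u),\qquad\mathbb E[h(u)|k]=\sum_l\sqrt{\alpha_l}\,\mathbb E[hy^{(l)}]\,\psi_l(k),\tag{E1}$$
where terms with $\alpha_l=0$ vanish.

Expand $\mathbb E_k[w|r]=\sum_l\psi_l(k)m_l(r)$. Equations (4) and (E1) give
$$m_l(r)=\mathbb E\Big[r\sum_ag_a\Big(S\sqrt{\alpha_l}\,a_l-\alpha_l\sum_{s\ge2}m_l(r_{as})\Big)\,\Big|\,r\Big].$$
By Appendix B.2, the homogeneous equation has only the zero solution in $L^2$. So $m_l$ is $a_l$ times the corresponding function for Eq. (6) with $\alpha=\alpha_l$.

Next let $Q(r)=K^{-1}\sum_k\mathbb E_k[w^2|r]$. Square the last equation in Eq. (4) and average over $k$. The terms $f(u_a)^2$ contribute a fixed function of $r$ times $\mathbb Ef^2$. The terms $w_{as}^2$ contribute
$$\mathcal TQ(r)=\mathbb E\Big[r^2\sum_ag_a^2\sum_{s\ge2}Q(r_{as})\,\Big|\,r\Big].$$
Every other term is a product of two factors that are conditionally independent, given the susceptibilities and either $k$ or $u_a$. By Eq. (E1) and orthonormality, its mean is $\sum_la_l^2$ times the corresponding term for Eq. (6) with $\alpha=\alpha_l$. These terms vanish at $\alpha=0$.

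Thus $(I-\mathcal T)Q$ is a linear combination of its one-qubit versions, with coefficients $a_l^2$ and $\mathbb Ef_\perp^2$. The computation in Eq. (B1) shows that $\mathcal T$ contracts a weighted $L^1$ norm. Hence $Q$ is the same combination. Expanding the squares in Eq. (5) in the same way proves the claim. ∎

### 2. Proof of Theorem 2(b)

Here $O(\cdot)$ depends only on $A$, and $\langle\cdot\rangle$ is the average over $k$. We use $\theta=w/\sqrt S$. The limit in Appendix C gives $\langle\mathbb E_k\theta^2\rangle\le\rho/\mu$ and $\bar E_t\le1$. The latter implies $\bar E_g=O(1)$.

For one point of the Poisson process, put
$$\tilde r=\frac1S\sum_{s\ge2}r_s,\qquad\tilde e=f-\frac1{\sqrt S}\sum_{s\ge2}\theta_s.$$
Then $\mathbb E\tilde e^2=\bar E_g+O(S^{-1/2})$. Both $W$ and $\tilde r$ have variance $O(1/S)$, and $\mathbb EW=\rho\,\mathbb E(1+\tilde r)^{-1}$. So $\mathbb Er$ satisfies, up to $O(S^{-1/2})$, the equation
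$$\mu r_*+\frac{\rho r_*}{1+r_*}=1.\tag{E2}$$
The left side has slope at least $\mu$. Hence $r$ and $\tilde r$ are within $O(S^{-1/2})$, in $L^2$, of its positive root $r_*$.

The variable $H=\theta/r$ is a compound Poisson sum of terms $h=S^{-1/2}\tilde e/(1+\tilde r)$. Thus
$$\mathbb E_kH=N\sqrt S\,\mathbb E\frac{x_k\tilde e}{1+\tilde r},\qquad\langle\mathrm{Var}_kH\rangle=\rho\,\mathbb E\frac{\tilde e^2}{(1+\tilde r)^2}.\tag{E3}$$
From $\mathbb E_k\theta=\mathbb Er\,\mathbb E_kH+\mathrm{Cov}_k(r,H)$ and $\mathbb Er\ge1/(\mu+\rho)$, we get $\langle\mathbb E_kH^2\rangle=O(\rho)$. Since $g\le1/S$, the cumulant expansion for Poisson sums gives
$$\mathbb E_k[(W-\mathbb EW)^2(H-\mathbb E_kH)^2]\le(3\,\mathrm{Var}\,W+S^{-2})\,\mathrm{Var}_kH.$$
The analogous expansion applies, given $u$, to the independent sums $\tilde r$ and $\tilde e$. We obtain
$$\langle\mathbb E_k[(r-r_*)^2H^2]\rangle=O(\rho/S),\qquad\mathbb E[(\tilde r-r_*)^2\tilde e^2]=O(1/S).\tag{E4}$$

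Let $\bar\theta_k=\mathbb E_k\theta$ and $\kappa_*=\lambda(1+r_*)$. We have $\mathbb E[\tilde e|u]=f-(S-1)S^{-1/2}x\cdot\bar\theta$, and Eq. (E2) gives $(1+r_*)/r_*=S\kappa_*+\rho$. Equations (E3) and (E4) then yield
$$(S\kappa_*+N\Sigma)\,\bar\theta=N\,\mathbb E[z(f+\varepsilon_1(u))]+\varepsilon_2,$$
with $\mathbb E\varepsilon_1^2=O(1/S)$ and $|\varepsilon_2|^2=O(N/S)$. Each error changes $\Sigma^{1/2}\bar\theta$ by $O(S^{-1/2})$, because
$$|\Sigma^{-1/2}\mathbb E[z\varepsilon_1]|^2\le\mathbb E\varepsilon_1^2,\qquad\|\Sigma^{1/2}(S\kappa_*+N\Sigma)^{-1}\|^2\le\frac1{4N\mu}.$$
Therefore $\epsilon_g(\sqrt S\bar\theta)=\epsilon_g(\bar w_*)+O(S^{-1/2})$, where $\bar w_*$ is $\bar w$ evaluated at $\kappa_*$.

By Eq. (5), $\bar E_g=\epsilon_g(\sqrt S\bar\theta)+\langle\mathrm{Var}_k\theta\rangle$. Put $\gamma_*=\rho r_*^2/(1+r_*)^2$, which is at most $1/(1+\mu)$ by Eq. (E2). Equations (E3) and (E4) give
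$$\bar E_g=\epsilon_g(\bar w_*)+\gamma_*\bar E_g+O(S^{-1/2}),\qquad\bar E_t=\frac{\lambda^2}{\kappa_*^2}\bar E_g+O(S^{-1/2}).$$

It remains to compare $(\kappa_*,\gamma_*)$ with $(\kappa,\gamma)$. The former solve Eq. (8) with every $\alpha_l$ set to zero and the term $l=1$ included. For any $\kappa\ge\lambda$, this modification changes each of the two sums by
$$O\Big(\frac1N+\frac1N\sum_l\min\{1,\rho S\alpha_l\}\Big)=O(\mathcal C/N),$$
since $\mathrm{Tr}(NSGM^{-1})\le\mathcal C$. Divide the first equation by $\kappa$. Both terms on its right side decrease in $\kappa$, so $\lambda/\kappa=\lambda/\kappa_*+O(\mathcal C/N)$. It follows that $\kappa/\kappa_*-1$, $\ \gamma-\gamma_*$ and $\epsilon_g(\bar w)-\epsilon_g(\bar w_*)$ are all $O(\mathcal C/N)$. Theorem 1(b) completes the proof. ∎

## Appendix F: Error of the Truncated Readout

We prove Theorem 3. Here $\mu=(\mathcal C/N)^{1/10}$, and we use only Lemmas 1 and 3 and Eq. (A4), which do not involve $\mu$. Let $P$ be the orthogonal projection onto the retained $\psi_l$. It commutes with $M$ and $\Sigma$. Since $1/A\le\rho\le A$, the matrices $M$ and $N\Sigma$ are comparable.

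The population ridge solution in this subspace is
$$\theta_\mu=\sum_{l\le K_L}\frac{a_l\sqrt{S\alpha_l}}{1+(S-1)\alpha_l+\mu/\rho}\,\psi_l.$$
The numbers $S\alpha_l/(1+(S-1)\alpha_l)$ are nonincreasing and sum to at most $C\mathcal C$. Truncation therefore adds at most $C\mathcal C/K_L$ to the optimal error. The penalty adds at most $(\mu/\rho)^2$.

We have $\theta_\mu^TM\theta_\mu\lesssim N$. By Cauchy–Schwarz,
$$\theta_{\mu,j}^2\le S\sum_l\alpha_l\psi_l(j)^2=SK^2G_{jj}\lesssim S.$$
So Eq. (A4) shows that $e=f-z\cdot\theta_\mu$ satisfies $\mathbb Ee^4\lesssim\mathcal C$. Also $\mathbb Ee^2\le1$.

The trained vector $\hat\theta$ obeys
$$\hat\theta-\theta_\mu=\Big(\mu+P\sum_iz_iz_i^TP\Big)^{-1}\sum_i\big(Pz_ie_i-\mathbb E[Pze]\big).$$
By Lemma 1, the matrix being inverted is $\gtrsim\mu M$ on the range of $P$. Apply Lemma 3 with $B=PM^{-1}P$, whose trace is at most $K_L$. This gives
$$\mathbb E\,|\Sigma^{1/2}(\hat\theta-\theta_\mu)|^2\lesssim\mu^{-2}\,\mathbb E[e^2z^TBz]\lesssim\mu^{-2}\sqrt{K_L/N}.$$
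The total excess error is therefore
$$\lesssim\ \frac{\mathcal C}{K_L}+\mu^2+\frac1{\mu^2}\sqrt{\frac{K_L}N}.$$
With the stated $K_L$ and $\mu$, each term is $O\big((\mathcal C/N)^{1/5}\big)$. ∎
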